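\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Den}{\mathcal{D}}

\begin{document}

\title{A Short Proof of Fixed-Point Convergence for Plug-and-Play ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods restore an image by running a splitting
algorithm, such as ADMM, with a denoiser in place of one proximal step.
A theorem of Chan et al.\ (2017) asserts that PnP-ADMM with an adaptive
penalty converges whenever the denoiser and the gradient of the
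data-fidelity term are bounded in a suitable sense. The existing proof
distinguishes three long-run behaviors of the penalty. It was completed
by Gavaskar and Chaudhury (2019), who handled the third by means of
piecewise geometric sequences. In this letter, we give a short,
self-contained proof that needs no such classification. We show that a
fixed linear combination of the residual and the denoising strength
drops, at each iteration, by at least the length of the step taken. The
theorem then follows from one telescoping sum.
\end{abstract}

\section{Introduction}
\label{sec:intro}

To recover an image from degraded measurements, one commonly solves
\begin{equation}
\label{eq:problem}
\min_{\bx \in \mathbb{R}^d} \ f(\bx) + \lambda g(\bx),
\end{equation}
where $f$ measures the misfit to the data, $g$ encodes a prior, and
$\lambda>0$. When the alternating direction method of multipliers (ADMM)
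\cite{Boyd} is applied to \eqref{eq:problem}, the prior enters only
through its proximal map. Venkatakrishnan et al.\ \cite{Venkat} proposed
using an existing denoiser for that step. The resulting algorithm,
PnP-ADMM, may no longer minimize anything, so its convergence requires
an argument of its own.

Guarantees with a fixed penalty parameter were obtained in
\cite{Sreehari} for symmetric nonexpansive denoisers, and in \cite{Ryu}
under a Lipschitz condition on the denoiser together with strong
convexity of $f$. Chan et al.\ \cite{Chan} asked only that the denoiser
stay close to the identity, and in return raised the penalty whenever
the residual failed to contract. Gavaskar and Chaudhury \cite{GC}
noticed that the proof in \cite{Chan} omits the case in which the
penalty is both raised and held infinitely often, and they supplied the
missing argument. The same adaptive rule has recently been used with
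score-based denoisers \cite{SF}.

In this letter, we prove the whole theorem of \cite{Chan,GC} by a single
argument. Each step of the algorithm is either a fraction of the
previous step, or is bounded by a constant times the drop in denoising
strength that it triggers. These drops add up to at most the initial
strength, and so the iterates travel a finite distance.

The tools are standard. Summability of a contraction with summable
errors is a familiar fact \cite[Lemma~3.1]{Combettes}, and bounding a
step by the decrease of a potential is the device behind Caristi's
theorem \cite{Caristi}. Hurault \cite{Hurault} uses the decrements of a
monotone noise level as summable errors in descent inequalities for
other PnP algorithms. Our contribution is the observation that the
adaptive rule itself yields an inequality of this kind
(Lemma~\ref{lem:key}). None of these results is assumed below.

Section~\ref{sec:background} states the theorem and recalls the existing
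proof. Section~\ref{sec:main} derives the theorem from two lemmas, which
are proved in Section~\ref{sec:proofs}.

\section{Background}
\label{sec:background}

Fix $\lambda,\rho_0>0$, $\gamma>1$, $0\leq\eta<1$, and any starting
point $(\bx_0,\bv_0,\bu_0)$ with components in $\mathbb{R}^d$. Given
denoisers $\Den_\sigma:\mathbb{R}^d\to\mathbb{R}^d$, $\sigma>0$, the
algorithm of \cite{Chan} sets $\sigma_k=\sqrt{\lambda/\rho_k}$ and
computes, for $k\geq0$,
\begin{align}
\bx_{k+1} &\in \arg\min_{\bx}\ f(\bx)
   +\frac{\rho_k}{2}\lVert \bx-\bv_k+\bu_k\rVert^2, \label{eq:x}\\
\bv_{k+1} &= \Den_{\sigma_k}(\bx_{k+1}+\bu_k), \label{eq:v}\\
\bu_{k+1} &= \bu_k+\bx_{k+1}-\bv_{k+1}. \label{eq:u}
\end{align}
Here $\lVert\cdot\rVert$ is the Euclidean norm, and we abbreviate
$|\bz|=\lVert\bz\rVert/\sqrt{d}$. The residual is the length of the step
between the iterates $\bth_k=(\bx_k,\bv_k,\bu_k)$ and $\bth_{k+1}$,
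namely
\begin{equation*}
\Delta_{k+1}=|\bx_{k+1}-\bx_k|+|\bv_{k+1}-\bv_k|+|\bu_{k+1}-\bu_k|.
\end{equation*}
For $k\geq1$, it determines the next penalty:
\begin{equation}
\label{eq:rule}
\rho_{k+1}=
\begin{cases}
\gamma\rho_k & \text{if } \Delta_{k+1}\geq\eta\Delta_k \quad (C_1),\\
\rho_k       & \text{if } \Delta_{k+1}<\eta\Delta_k \quad (C_2).
\end{cases}
\end{equation}
At $k=0$, where there is no earlier residual, either branch may be
taken. The hypotheses are those of \cite{GC}.

\begin{assumption}
\label{asm:f}
For some $M>0$, the function $f$ is differentiable with
$|\nabla f(\bx)|\leq M$ on $\mathbb{R}^d$.
\end{assumption}

\begin{assumption}
\label{asm:D}
For some $K>0$, we have $|\Den_\sigma(\bx)-\bx|\leq\sqrt{K}\sigma$ for
all $\bx\in\mathbb{R}^d$ and $\sigma>0$.
\end{assumption}

Assumption~\ref{asm:f} makes the objective in \eqref{eq:x} continuous
and coercive. A minimizer therefore exists, and any one may be chosen.

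\begin{theorem}[\cite{Chan,GC}]
\label{thm:main}
Under Assumptions~\ref{asm:f} and \ref{asm:D}, the algorithm has
fixed-point convergence. That is, $(\bth_k)$ converges to a point
$\bth^*=(\bx^*,\bv^*,\bu^*)$. Moreover, $\bx^*=\bv^*$.
\end{theorem}

This is the meaning given to fixed-point convergence in
\cite[Theorem~1]{Chan} and established in \cite{GC}. We comment on the
term in Section~\ref{sec:main}.

The existing proof looks for a summable sequence that dominates
$(\Delta_k)$ term by term. It starts from a bound on the residual under
$C_1$ \cite[Appendix~B, Lemma~1]{Chan}. If $C_1$ eventually always
holds, or if $C_2$ does, a geometric sequence suffices, with a separate
argument in each case. Otherwise, the iterations are cut into
alternating runs of $C_1$ and $C_2$. The residual is bounded on both
kinds of run, the bounds are compared across runs and assembled into a
piecewise geometric sequence, and such sequences are shown to be
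summable \cite{GC}. This bookkeeping is needed because a termwise bound
depends on where the switches occur. A bound on the sum does not, as we
now show.

\section{Main Result}
\label{sec:main}

Let Assumptions~\ref{asm:f} and \ref{asm:D} hold. The first lemma is
essentially the residual bound of \cite{Chan}. We reprove it, in a form
that does not refer to $C_1$.

\begin{lemma}
\label{lem:step}
Let $c=6\gamma\sqrt{K}+2M\sigma_0/\lambda$. Then
$\Delta_{k+1}\leq c\,\sigma_k$ for all $k\geq2$.
\end{lemma}

The second lemma merges the two branches of \eqref{eq:rule}.

\begin{lemma}
\label{lem:key}
Let $B=c/(1-\gamma^{-1/2})$. Then, for all $k\geq2$,
\begin{equation}
\label{eq:key}
\Delta_{k+1}\leq\eta\Delta_k+B(\sigma_k-\sigma_{k+1}).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Phi_k=\eta\Delta_k+B\sigma_k\geq0$. Subtracting
$\eta\Delta_{k+1}$ from both sides of \eqref{eq:key} gives
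\begin{equation*}
(1-\eta)\Delta_{k+1}\leq\Phi_k-\Phi_{k+1} \qquad (k\geq2).
\end{equation*}
The right side telescopes, so
\begin{equation*}
\sum_{k\geq2}\Delta_{k+1}\leq\frac{\Phi_2}{1-\eta}<\infty.
\end{equation*}
Thus the series $\sum_k(\bth_{k+1}-\bth_k)$ converges absolutely in
$\mathbb{R}^{3d}$, and $(\bth_k)$ has a limit. Letting $k\to\infty$ in
\eqref{eq:u} gives $\bx^*=\bv^*$.
\end{proof}

The rest of this section is not needed for the theorem. First, we note
in what sense $\bth^*$ is fixed. If $\sigma_k\to0$, then $\bu^*=0$ by
\eqref{eq:dual} below, so $\bth^*$ is fixed by the limiting update
$(\bx,\bv,\bu)\mapsto(\bv-\bu,\bv,0)$. Otherwise $\sigma_k$ is
eventually equal to a constant $\sigma$. If $\Den_\sigma$ is continuous,
passing to the limit shows that $\bth^*$ satisfies
\eqref{eq:x}--\eqref{eq:u}.\footnote{Continuity cannot be dropped from
this last statement. Take $d=1$, $f=0$, $\lambda=\rho_0=\rho_1=1$ and
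$\eta=3/4$. Let $\Den_\sigma(z)=z/2$ for $0<z\leq\sigma$, and
$\Den_\sigma(z)=z+\sigma$ otherwise. Starting from $(0,1,1)$, we get
$\sigma_k=1$ and $\bth_k=(0,2^{-k},2^{-k})\to0$, but the update sends
$0$ to $(0,1,-1)$.}

Second, Assumption~\ref{asm:f} fails for the least-squares term
$f(\bx)=\lVert A\bx-\by\rVert^2$ unless $A=0$. A small change to the
argument covers this case too.

\begin{proposition}
\label{prop:growth}
Theorem~\ref{thm:main} remains true if the bound in
Assumption~\ref{asm:f} is relaxed to $|\nabla f(\bx)|\leq M(1+|\bx|)$,
provided that the minima in \eqref{eq:x} are attained.
\end{proposition}

\section{Proofs}
\label{sec:proofs}

By \eqref{eq:rule}, each iteration multiplies $\sigma_k$ by
$\gamma^{-1/2}$ or by $1$. Hence $(\sigma_k)$ is nonincreasing, and
$\sigma_{k-2}\leq\gamma\sigma_k$ for $k\geq2$.

\subsection{Proof of Lemma \ref{lem:step}}

By \eqref{eq:v} and \eqref{eq:u}, we have
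$\bu_{j+1}=\bz-\Den_{\sigma_j}(\bz)$ with $\bz=\bx_{j+1}+\bu_j$. So
Assumption~\ref{asm:D} gives
\begin{equation}
\label{eq:dual}
|\bu_{j+1}|\leq\sqrt{K}\sigma_j \qquad (j\geq0).
\end{equation}
For $k\geq2$, each of $|\bu_{k-1}|$, $|\bu_k|$, $|\bu_{k+1}|$ is
therefore at most $\gamma\sqrt{K}\sigma_k$. Next, put
$\bw_k=\nabla f(\bx_{k+1})/\rho_k$. By Assumption~\ref{asm:f},
\begin{equation}
\label{eq:w}
|\bw_k|\leq M\sigma_k^2/\lambda\leq(M\sigma_0/\lambda)\,\sigma_k.
\end{equation}
The optimality condition for \eqref{eq:x} reads
$\bx_{k+1}=\bv_k-\bu_k-\bw_k$. Combining it with \eqref{eq:u}, at
indices $k-1$ and $k$ respectively, we get
\begin{align*}
\bx_{k+1}-\bx_k &= \bu_{k-1}-2\bu_k-\bw_k,\\
\bv_{k+1}-\bv_k &= -\bu_{k+1}-\bw_k.
\end{align*}
By the triangle inequality,
\begin{equation*}
\Delta_{k+1}\leq|\bu_{k-1}|+3|\bu_k|+2|\bu_{k+1}|+2|\bw_k|
\leq c\,\sigma_k.
\end{equation*}

\subsection{Proof of Lemma \ref{lem:key}}

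Both terms on the right of \eqref{eq:key} are nonnegative. Under $C_2$,
the first is larger than $\Delta_{k+1}$. Under $C_1$, we have
$\sigma_{k+1}=\gamma^{-1/2}\sigma_k$, so the second equals $c\,\sigma_k$,
which is at least $\Delta_{k+1}$ by Lemma~\ref{lem:step}. With this, the
proof of Theorem~\ref{thm:main} is complete.

\subsection{Proof of Proposition \ref{prop:growth}}

The bound \eqref{eq:w} now acquires the factor $1+|\bx_{k+1}|$. The two
proofs above then give, for $k\geq2$,
\begin{equation*}
\Delta_{k+1}\leq\eta\Delta_k+B(1+|\bx_{k+1}|)(\sigma_k-\sigma_{k+1}).
\end{equation*}
Since $(\sigma_k)$ converges, we can fix $n\geq2$ such that
$B(\sigma_n-\sigma_m)\leq(1-\eta)/2$ for all $m>n$. Let
$L_m=\Delta_{n+1}+\cdots+\Delta_m$. For $n\leq k<m$, we have
$|\bx_{k+1}|\leq|\bx_n|+L_m$. Summing over these $k$ yields
\begin{equation*}
L_m\leq\eta(\Delta_n+L_m)+\frac{1-\eta}{2}\,(1+|\bx_n|+L_m).
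\end{equation*}
Hence $L_m\leq2\eta\Delta_n/(1-\eta)+1+|\bx_n|$ for every $m>n$. The
residuals are again summable, and we conclude as before.

\section{Conclusion}
\label{sec:conc}

We proved the convergence theorem of \cite{Chan,GC} from an elementary
bound on the residual and one telescoping inequality. The inequality
holds on both branches of the penalty rule, so the order and frequency
of the branches never enter. This removes the three asymptotic cases,
the decomposition into runs, and the piecewise geometric sequences. It
also extends the theorem to gradients of linear growth, and hence to
least-squares data terms on all of $\mathbb{R}^d$.

\begin{thebibliography}{10}

\bibitem{Boyd}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein, ``Distributed
optimization and statistical learning via the alternating direction
method of multipliers,'' \emph{Found. Trends Mach. Learn.}, vol.~3,
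no.~1, pp.~1--122, 2011.

\bibitem{Venkat}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg, ``Plug-and-play
priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP},
2013, pp.~945--948.

\bibitem{Sreehari}
S.~Sreehari \emph{et al.}, ``Plug-and-play priors for bright field
electron tomography and sparse interpolation,'' \emph{IEEE Trans.
Comput. Imag.}, vol.~2, no.~4, pp.~408--423, 2016.

\bibitem{Ryu}
E.~Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin, ``Plug-and-play
methods provably converge with properly trained denoisers,'' in
\emph{Proc. ICML}, 2019, pp.~5546--5557.

\bibitem{Chan}
S.~H. Chan, X.~Wang, and O.~A. Elgendy, ``Plug-and-play ADMM for image
restoration: Fixed-point convergence and applications,'' \emph{IEEE
Trans. Comput. Imag.}, vol.~3, no.~1, pp.~84--98, 2017.

\bibitem{GC}
R.~G. Gavaskar and K.~N. Chaudhury, ``On the proof of fixed-point
convergence for plug-and-play ADMM,'' \emph{IEEE Signal Process. Lett.},
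vol.~26, no.~12, pp.~1817--1821, 2019.

\bibitem{SF}
R.~Shrestha and X.~Fu, ``Taming score-based denoisers in ADMM: A
convergent plug-and-play framework,'' arXiv:2603.10281, 2026.

\bibitem{Combettes}
P.~L. Combettes, ``Quasi-Fej\'erian analysis of some optimization
algorithms,'' in \emph{Inherently Parallel Algorithms in Feasibility and
Optimization and Their Applications}. Elsevier, 2001, pp.~115--152.

\bibitem{Caristi}
J.~Caristi, ``Fixed point theorems for mappings satisfying inwardness
conditions,'' \emph{Trans. Amer. Math. Soc.}, vol.~215, pp.~241--251,
1976.

\bibitem{Hurault}
S.~Hurault, ``Convergent plug-and-play image restoration with annealed
noise levels,'' arXiv:2609.32393, 2026.

\end{thebibliography}

\end{document}
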